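\documentclass[12pt]{article}

\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}

\def\eop{\hfill$\blacksquare$}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Rates of convergence for the continuous model of cell sorting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Emily and Fran\c cois modelled cell sorting by a Gibbs process of marked Dirichlet cells. They showed that its Metropolis--Hastings algorithm is Harris recurrent when distances between neighboring centers are bounded above and below. We remove this assumption and prove geometric ergodicity for all parameters and in every dimension, although the model is not locally stable. We then bound the convergence time in terms of the volume $N$ of the tissue. Suppose that the interaction intensities are nonnegative and that the adhesion strength is below a threshold depending on $\delta>0$ but not on $N$. Then $O(N^{1+\delta})$ iterations suffice from a warm start. From a Poisson start, $O(N^{3/2+\delta})$ iterations suffice if adhesion is switched on gradually. A negative intensity, or a badly chosen initial configuration, can force a time exponential in $N^{1-1/d}$ at every positive adhesion strength.
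\end{abstract}

\noindent
{\it {\bf Keywords: } Dirichlet Tessellation - Geometric Ergodicity - Mixing Time - Nash Inequality.}

\section{Introduction}

Mixed populations of embryonic cells can separate spontaneously into organized tissues. Steinberg's Differential Adhesion Hypothesis explains this by a contact energy that depends on the cell types \cite{Ste}. Graner and Glazier turned the hypothesis into a lattice model \cite{GG}, and Emily and Fran\c cois \cite{EF06,EF07} replaced the lattice by the Dirichlet tessellation of a marked point process. Their model is simulated by inserting and deleting one cell at a time. Proposition 1 of \cite{EF06} states that, in the plane, this Markov chain is Harris recurrent provided that the distance between any two neighboring centers lies between two positive constants. It gives no rate, and the algorithm does not preserve the hypothesis, since a new center may fall arbitrarily close to an old one.

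Related convergence results fall into three groups. The first concerns {\em locally stable} processes, in which one insertion lowers the energy by at most a constant. For these, the algorithm of Geyer and M\o ller \cite{GM} is geometrically ergodic \cite[Chapter 7]{MW}. The hypothesis of \cite{EF06} serves to obtain local stability. The second group concerns {\em Gibbs tessellations} without local stability. Dereudre and Lavancier \cite{DL} proved convergence of a birth-death-move algorithm from almost every initial state, and pointed to the lack of local stability as the obstacle to obtaining rates. The third group gives bounds with an explicit {\em dependence on the volume}, from the spectral gap estimate of \cite{BCC} to the recent mixing bounds of \cite{KVZ,GJM}. These treat repulsive pair potentials. The cell sorting energy is a many-body interaction of unbounded range, and its increments are unbounded. We know of no earlier convergence rate for the unconstrained model, and of no polynomial bound in the volume.

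This study provides both. Proposition \ref{P:geo} gives geometric ergodicity with no condition on the geometry or the parameters. Proposition \ref{P:mix}, the main result, gives an almost linear convergence time from a warm start at weak adhesion, and a polynomial time procedure from a Poisson start.

Several tools are borrowed. The geometric estimate behind Proposition \ref{P:geo} uses the random sampling argument of Clarkson and Shor \cite{CS}. Shielding a region by occupied blocks is familiar from the existence theory of Gibbs tessellations \cite{DDG}. We use the polymer dynamics of \cite{FFG,CGG}, and functional inequalities of the type introduced in \cite{Lig,RW}. Weak Poincar\'e inequalities were combined with annealing for spin systems in \cite{HMRW,GS}, and cooling schedules of square-root length appear in \cite{SVV}. The additional ingredients are a Lyapunov function in which the energy is damped by a logarithm, and the use of medium cells as a temporary scaffold while a region is rearranged.

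Section \ref{S:model} defines the model. Section \ref{S:sim} describes the algorithm and derives the two propositions from two lemmas, which are proved in the Appendix. Section \ref{S:res} examines the role of the assumptions on examples.

\section{The continuous cell model}\label{S:model}

\paragraph{Configurations.}
The tissue occupies a convex body $W\subset\R^d$, $d\ge2$, of volume $N$ and surface area $\sigma$. Let $M$ be a finite set of types. A configuration $\varphi$ consists of $n=n(\varphi)<\infty$ distinct centers $x\in W$ with types $\tau_x\in M$. The same letter denotes a center and the marked point. The Dirichlet cells and their faces are
$$
V_x=\{u\in W:|u-x|\le|u-y|\text{ for all }y\in\varphi\},\qquad F_{xy}=V_x\cap V_y .
$$
We write $|V_x|$ for the volume and $|F_{xy}|$ for the $(d-1)$-dimensional area. Functions of $\varphi$ are assumed measurable, and $\nabla_xf(\varphi)=f(\varphi\cup x)-f(\varphi)$.

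\paragraph{The Hamiltonian.}
Given symmetric intensities $J:M^2\to\R$, an elasticity $\lambda\ge0$ and target volumes $A_\tau$, the energy of \cite{EF06} is
$$
H(\varphi)=\sum_{\{x,y\}\subset\varphi}J(\tau_x,\tau_y)|F_{xy}|+\lambda\sum_{x\in\varphi}g_{\tau_x}(|V_x|),\qquad H(\emptyset)=0 .
$$
Here $g_\tau(v)=(v-A_\tau)^2$ if $A_\tau\ge0$. A type with $A_\tau<0$ represents the extracellular {\em medium}, and then $g_\tau=0$. Put $K=\max|J|$ and $A=\max_\tau (A_\tau)_+$, so that $-2A\le g_\tau'(v)\le2v$.

We use two facts about convex bodies. Surface area is monotone under inclusion, and a body containing a ball of radius $r$ has surface area at most $d/r$ times its volume. The first fact gives
\begin{equation}\label{E:crude}
\sum_{\{x,y\}}|F_{xy}|\le\frac{\sigma n}{2},\qquad
-\frac{K\sigma n}2\le H\le\frac{K\sigma n}2+\lambda(N^2+A^2n).
\end{equation}

\paragraph{The Gibbs distribution.}
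Let $\nu$ be the product of Lebesgue measure on $W$ and the uniform probability on $M$, and let $\Pi$ be the law of the Poisson process with intensity $\nu$. For an adhesion strength $\theta\ge0$, the model is
$$
\pi_\theta(d\varphi)=Z(\theta)^{-1}e^{-\theta H(\varphi)}\,\Pi(d\varphi).
$$
The normalizing constant is finite by (\ref{E:crude}). The index $\theta$ is dropped when it is fixed, and $\|\mu-\pi\|=\sup_B|\mu(B)-\pi(B)|$.

\section{Model simulation and rates of convergence}\label{S:sim}

\paragraph{Simulation.}
With probability $1/2$, the algorithm proposes to insert a point drawn from $\nu/N$. Otherwise it proposes to delete a uniformly chosen point, and does nothing if $n=0$. If the proposal changes $H$ by $\Delta$, it is accepted with probability
$$
\min\Big(1,\frac{N}{n+1}e^{-\theta\Delta}\Big)\ \text{ for an insertion},\qquad
\min\Big(1,\frac nNe^{-\theta\Delta}\Big)\ \text{ for a deletion}.
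$$
This is the kernel of \cite{GM} invoked in \cite{EF06}. The factors $N/(n+1)$ and $n/N$ are not displayed in \cite{EF06}, but they are needed for $\pi$ to be invariant. The kernel $P=P_\theta$ is reversible with respect to $\pi$. For a stationary chain $(X_t)$, its Dirichlet form is
\begin{equation}\label{E:dir}
\cE(f)=\frac12\E\big(f(X_1)-f(X_0)\big)^2
=\frac12\iint\min\Big(\frac1N,\frac{e^{-\theta\nabla_xH}}{n+1}\Big)(\nabla_xf)^2\,\nu(dx)\,d\pi .
\end{equation}

\paragraph{Geometric ergodicity.}
The first result holds in any fixed window.

\begin{prop}\label{P:geo}
For all $W$, $J$, $\lambda$, $(A_\tau)$ and $\theta$, the chain $P$ is Harris recurrent. For every $a>0$ there are $C<\infty$ and $\rho<1$ such that
$$
\|P^t(\varphi,\cdot)-\pi\|\le Ce^{a\,n(\varphi)}\rho^t\qquad\text{for all }\varphi\text{ and }t .
$$
Moreover, for each $\varepsilon\in(0,1)$, the first time at which this distance is at most $\varepsilon$ equals $(2+o(1))\,n(\varphi)$ as $n(\varphi)\to\infty$, uniformly in $\varphi$.
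\end{prop}

Local stability is false for this model (Section \ref{S:sort}). The following averaged bound takes its place.

\begin{lemma}[average cost of a deletion]\label{L:del}
Every configuration satisfies
$$
\sum_{x\in\varphi}\big(H(\varphi\setminus x)-H(\varphi)\big)_+\le3K\sigma\, n(\varphi)+2\lambda N^2 .
$$
\end{lemma}

\paragraph{Proof of Proposition \ref{P:geo}.}
All asymptotics are for $n\to\infty$ and are uniform over configurations and proposals. Define
$$
Y=n+\frac{2\theta H}{\log(n+2)},\qquad L=e^{aY}.
$$
By (\ref{E:crude}), $Y=n+o(n)$, so $L$ is bounded away from zero and $L\le Ce^{2an}$. Consider a proposal $\varphi'$ with $n'=n\pm1$ points and acceptance probability $p$. Put $u=\theta\Delta$ and $b=2a/\log(n'+2)$, so that $b<1$ for large $n$. Since $H=O(n)$, the change of denominator alters $Y$ by $O(1/\log^2n)$. Hence
$$
L(\varphi')/L(\varphi)=e^{\pm a+bu+o(1)} .
$$
The ratio $PL(\varphi)/L(\varphi)$ is the mean over proposals of $1-p+pL(\varphi')/L(\varphi)$.

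For an insertion with $u\le-\frac12\log(n+3)$, we have $a+bu\le0$. For any other insertion,
$$
pe^{bu}\le\frac{N}{n+1}e^{-(1-b)u}\le\frac{N\sqrt{n+3}}{n+1}=o(1).
$$
In both cases the contribution is at most $1+o(1)$.

By Lemma \ref{L:del}, all but a fraction $o(1)$ of the deletions have $u\le\sqrt{\log n}$. For large $n$ these have $p=1$, and they contribute at most $e^{-a}+o(1)$. For the others, $\min(1,y)\le y^b$ gives $pe^{bu}\le(n/N)^b=O(1)$. Therefore
$$
PL/L\le\tfrac12(1+e^{-a})+o(1).
$$
Thus, for any $r$ with $\frac12(1+e^{-a})<r<1$, there are $n_0$ and $C$ such that
\begin{equation}\label{E:drift}
PL\le rL+C\,{\bf 1}_{\{n\le n_0\}} .
\end{equation}

For every $m$, the energy is bounded on $\{n\le m\}$, and $P(\emptyset,\{\emptyset\})\ge1/2$. So $P^m(\varphi,\{\emptyset\})$ is bounded away from zero on $\{n\le m\}$. The chain is therefore irreducible and aperiodic, and these sets are small. For such a chain, the drift condition (\ref{E:drift}) implies Harris recurrence and the bound $\|P^t(\varphi,\cdot)-\pi\|\le CL(\varphi)\rho^t$ for every $\varphi$ \cite[Theorems 11.3.4 and 16.0.1]{MT}. As $a$ is arbitrary, the first two claims follow.

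By (\ref{E:drift}), $P^tL(\varphi)$ is bounded by a constant once $t\ge aY(\varphi)/\log(1/r)$. A bounded number of further steps then brings the distance below $\varepsilon$. The ratio $a/\log(1/r)$ can be made arbitrarily close to $2$ by taking $a$ small. Conversely, fix $\eta\in(0,1)$. With probability tending to one, the first $(2-\eta)n$ steps propose at most $(1-\eta/4)n$ deletions. At least $\eta n/4$ cells then remain, an event whose $\pi$-probability tends to zero. \eop

\paragraph{Dependence on the size of the tissue.}
Call $W$ {\em $c_0$-round} if it contains a ball of radius $c_0\diam W$. All dilates of a convex body are round with the same constant. To avoid near-periodicity we use the lazy kernel $Q_\theta=(I+P_\theta)/2$.

\begin{prop}\label{P:mix}
Assume that $J\ge0$ and that $M$ contains a medium type $\tau_E$. Let $c_0>0$ and $0<\delta\le1/4$. There are $\theta_*\in(0,1]$, $N_0$ and $C$, depending only on $\delta,d,c_0,M,J,\lambda$ and $(A_\tau)$, such that the following hold for all $\theta\le\theta_*$ and all $c_0$-round $W$ with $N\ge N_0$.
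\begin{enumerate}
\item Every $f$ with values in $[0,1]$ satisfies the Nash inequality
$$
\Var_\pi(f)^{1+\delta}\le CN^{1+\delta}\,\cE(f).
$$
\item For every initial law $\mu\ll\pi$ and every $t\ge1$,
$$
\|\mu Q^t-\pi\|\le\Big\|\frac{d\mu}{d\pi}\Big\|_{L^2(\pi)}\Big(\frac{CN^{1+\delta}}t\Big)^{1/(2\delta)} .
$$
\item Put $h=N^{-1/2-\delta}$, $m=\lceil8h^{-1}\log N\rceil$ and $\theta_j=\theta(1+h)^{j-m}$. Start from $\Pi$ and perform $\lceil N^{1+7\delta}\rceil$ steps of $Q_{\theta_j}$ for $j=1,\dots,m$ in turn. This takes at most $N^{3/2+9\delta}$ steps, and the final law is within $1/N$ of $\pi_\theta$.
\end{enumerate}
\end{prop}

A {\em warm start} is an initial law for which the $L^2$ norm in item 2 is bounded. The exponent $1+\delta$ cannot be lowered below $1$, as shown at the end of the Appendix. The proposition rests on the next inequality, in which it is essential that $C_1$ does not depend on $q$.

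\begin{lemma}[weak Poincar\'e inequality]\label{L:wp}
Assume that $J\ge0$ and that $M$ contains a medium type. There is $C_1=C_1(d,c_0,|M|)\ge2$ with the following property. For every small enough $q>0$ there are $\theta_*>0$ and $N_0$ such that
$$
\Var_\pi(f)\le NC_1^k\big(\cE(f)+q^k\big)
$$
for all $\theta\le\theta_*$, all $c_0$-round $W$ with $N\ge N_0$, all integers $k\ge1$ and all $f$ with values in $[0,1]$.
\end{lemma}

\paragraph{Proof of Proposition \ref{P:mix}.}\

{\bf 1.} Put $\gamma=\delta/(1+\delta)$ and choose $q$ with $C_1\le q^{-\gamma}$. If $\cE(f)=0$, let $k\to\infty$ in Lemma \ref{L:wp}. Otherwise take the least $k\ge1$ with $q^k\le\cE(f)$. Since $\cE(f)<1$, we have $q^{k-1}>\cE(f)$, so $C_1^k\le C_1\cE(f)^{-\gamma}$. Hence $\Var_\pi(f)\le2C_1N\cE(f)^{1/(1+\delta)}$.

{\bf 2.} Let $0\le f\le1$ and $v_t=\Var_\pi(Q^tf)$. The spectrum of $Q$ lies in $[0,1]$, so $I-Q^2\ge I-Q$, and
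$$
v_t-v_{t+1}\ge\tfrac12\cE(Q^tf)\ge\frac{v_t^{1+\delta}}{2CN^{1+\delta}} .
$$
As long as $v_{t+1}>0$, convexity gives $v_{t+1}^{-\delta}\ge v_t^{-\delta}+\delta/(2CN^{1+\delta})$. Thus $v_t\le(2CN^{1+\delta}/(\delta t))^{1/\delta}$. By the Cauchy--Schwarz inequality, $|\mu Q^tf-\pi f|\le\|d\mu/d\pi\|_{L^2(\pi)}\sqrt{v_t}$. The claim follows after enlarging $C$.

{\bf 3.} We may assume $\theta>0$. Let $0<\beta\le\theta_*$. Since $H\ge0$ and $Z(\beta)\ge\Pi(\{\emptyset\})=e^{-N}$, we have for all $T$
\begin{equation}\label{E:tail}
\pi_\beta(\beta H\ge T)\le e^{N-T},\qquad
\pi_\beta(n\ge T)\le e^{N-T}\,\E_\Pi e^n\le e^{3N-T}.
\end{equation}

We first bound the variance of the energy. By reversibility, the Dirichlet form of $\beta H$ for $P_\beta$ is the mean of $u_+^2$, where $u$ is the increment of $\beta H$ in one step. A proposed increment $u>0$ is accepted with probability at most $\min(1,(N+n)e^{-u})$, and $u^2\min(1,ye^{-u})\le(2+\log y)^2$ for $y\ge1$. With (\ref{E:tail}), this gives $\cE(\beta H)=O(\log^2N)$, uniformly in $\beta$. Item 1, applied to $\min(1,\beta H/(2N))$, yields
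$$
\Var_{\pi_\beta}\big(\min(\beta H,2N)\big)=O\big(N^{1+2\delta/(1+\delta)}\log^2N\big).
$$
Also $\E_{\pi_\beta}(\beta H-2N)_+^2\le2e^{-N}$ by (\ref{E:tail}). For large $N$ we obtain
$$
\beta^2(\log Z)''(\beta)=\Var_{\pi_\beta}(\beta H)\le N^{1+2\delta}=h^{-2}.
$$

Take $\beta=\theta_{j-1}$ and $N$ so large that $h\le1/2$. The last bound controls the second difference of $\log Z$, so
$$
\Big\|\frac{d\pi_{\theta_{j-1}}}{d\pi_{\theta_j}}\Big\|^2_{L^2(\pi_{\theta_j})}
=\frac{Z(\beta-h\beta)\,Z(\beta+h\beta)}{Z(\beta)^2}\le e^{(1-h)^{-2}}\le e^4 .
$$
By item 2, stage $j$ maps $\pi_{\theta_{j-1}}$ to within $O(N^{-3})$ of $\pi_{\theta_j}$. Moreover $\theta_0\le N^{-4}$ and $\pi_{\theta_0}\ge e^{-\theta_0H}\Pi$. Roundness gives $\sigma\le N$ for large $N$, so (\ref{E:crude}) implies
$$
\|\Pi-\pi_{\theta_0}\|\le1-Z(\theta_0)\le\theta_0\,\E_\Pi H=O(N^{-2}).
$$
Markov kernels contract total variation, so these errors add. As $m\le N$ for large $N$, their sum is $O(N^{-2})$. The number of steps is $O(N^{3/2+8\delta}\log N)$. Enlarging $N_0$ completes the proof. \eop

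\section{Results for particular patterns}\label{S:res}

The Checkerboard, Cell Sorting and Engulfment simulations of \cite{EF06} use two active types $\tau_1,\tau_2$ with a common target volume $A>0$, a medium type, and intensities equal to $0$ or $1$. Proposition \ref{P:geo} covers all three at every $\theta$, and Proposition \ref{P:mix} covers them at small $\theta$.

In the examples below, $W$ is the ball of radius $r$ about the origin. A {\em rosette} is an even number $n\ge6$ of centers, equally spaced on a circle about the origin, with types alternating between $\tau_1$ and $\tau_2$. Its cells are wedges of volume $N/n$.

\subsection{Cell Sorting: failure of local stability}\label{S:sort}

Here $J\ge0$ and $J(\tau_1,\tau_2)=1$. Take a rosette of radius $r/2$ and insert a medium center at the origin. The new cell contains the ball of radius $r/4$, so it erases an area bounded away from zero from each of the $n$ faces. The new faces cost at most $K\sigma$, and the shape term increases by at most $2\lambda AN$. The energy variation therefore tends to $-\infty$ as $n\to\infty$.

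\subsection{Checkerboard: influence of the initial configuration}

The following statement shows that Proposition \ref{P:mix} cannot be extended to arbitrary initial states.

\begin{prop}\label{P:trap}
Let $J\ge0$, $J(\tau_1,\tau_1)=J(\tau_2,\tau_2)=1$, $J(\tau_1,\tau_2)=0$, $A_{\tau_1}=A_{\tau_2}=A>0$ and $\lambda>0$. For every $\theta>0$ there is $c>0$ such that, for large $r$, some nonempty $\varphi$ with $O(N)$ cells satisfies $P(\varphi,\{\varphi\})\ge1-\exp(-cr^{d-1})$.
\end{prop}

Since $\pi(\{\varphi\})=0$, convergence from $\varphi$ takes a time at least of order $\exp(cr^{d-1})$.

\paragraph{Proof.}
Take a rosette of radius $\varepsilon=\exp(-r^{d-1})$, with $n$ the least even integer above $2N/A$. Its adhesion energy is zero. A deletion creates a face of area $c'r^{d-1}$ between two cells of equal type. It affects three cells, so it lowers the shape term by at most $3\lambda A^2$.

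Now insert $x$ with $|x|\ge4\varepsilon$. If $u\in W$ and $u\cdot x\ge\frac34r|x|$, then every old center $y$ satisfies
$$
|u-x|^2-|u-y|^2\le-\tfrac12r|x|+2r\varepsilon\le0 .
$$
So the new cell contains a cap of volume $c''N$. The old cells have volume at most $A/2$, a range in which $g'\le-A$. Hence $H$ increases by at least $\lambda Ac''N$. Here $c',c''>0$ depend only on $d$. The probability of leaving $\varphi$ is at most
$$
(4\varepsilon/r)^d+Ne^{-\theta\lambda Ac''N}+(n/N)\,e^{3\theta\lambda A^2-\theta c'r^{d-1}},
$$
which proves the claim. \eop

\subsection{Negative interaction intensities}

The condition $J\ge0$ is necessary for item 3 of Proposition \ref{P:mix}.

\begin{prop}\label{P:neg}
Suppose that $J(\tau,\tau')<0$ for some types $\tau,\tau'$, possibly equal. For every $\theta>0$ there is $c>0$ such that $\pi_\theta\big(n\le\exp(cr^{d-1})\big)\to0$ as $r\to\infty$.
\end{prop}

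In that case, no algorithm that starts from $\Pi$ and inserts one cell at a time can approach $\pi_\theta$ in polynomial time, whatever the schedule.

\paragraph{Proof.}
Let $m=\lfloor\exp(c'r^{d-1})\rfloor$ and let $e_1$ be the first basis vector. Consider the configurations $\{x_1,\dots,x_m\}$ with $|x_i-\frac{ir}{2m}e_1|\le m^{-3}$ and types alternating between $\tau$ and $\tau'$. They have $\Pi$-probability $\exp(-N-3dm\log m+O(m))$.

Inside $W$, the bisector of $x_i$ and $x_{i+1}$ lies within $O(m^{-2})$ of the hyperplane $u_1=(i+\frac12)r/(2m)$. These bisectors are thus disjoint and ordered in $W$, and the cells are the slabs between them. Each of the $m-1$ faces has area at least $c''r^{d-1}$, with $c''=c''(d)>0$. Therefore
$$
\log Z(\theta)\ge m\Big(\tfrac12\theta|J(\tau,\tau')|c''r^{d-1}-3d\log m-O(1)\Big)-O(N^2)\ge m
$$
if $c'$ is small and $r$ is large. By (\ref{E:crude}), $\pi_\theta(n\le\sqrt m)\le\exp(\theta K\sigma\sqrt m-m)\to0$. \eop

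\section{Discussion}

The distance condition of \cite{EF06} is not needed: the algorithm converges geometrically from every configuration and for all parameters. For a model with a medium, Propositions \ref{P:mix} and \ref{P:neg} also give a dichotomy. Single-cell updates from a Poisson start can sample the model in polynomial time at some fixed $\theta>0$ if and only if $J\ge0$.

Two limitations remain. The threshold $\theta_*$ comes from a perturbative argument, and we do not claim that it reaches the values simulated in \cite{EF06}. At strong adhesion we only have Proposition \ref{P:geo}, whose constants depend on the window. In addition, the bound from a Poisson start uses a gradual increase of $\theta$. We have not proved a polynomial bound from that start when $\theta$ is held constant.

\section*{Appendix}

We prove Lemma \ref{L:del} first. We then divide the window into blocks, establish two auxiliary lemmas, and deduce Lemma \ref{L:wp}.

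\paragraph{Proof of Lemma \ref{L:del}.}
The case $n\le1$ is trivial. Deleting $x$ has three effects.

First, the faces $F_{xy}$ disappear. Summed over $x$, their area is at most $\sigma n$.

Second, the shape term of $x$ disappears and the other cells gain a total volume $|V_x|$. Since $g_\tau'\le2N$, this costs at most $2\lambda N|V_x|$. The sum over $x$ is $2\lambda N^2$.

Third, each remaining face $F_{yz}$ gains the set $F^x_{yz}$ of points $u\in W$ such that $|u-y|=|u-z|$ and $x$ is the only center strictly closer to $u$. For fixed $\{y,z\}$, these sets are disjoint. Following \cite{CS}, form $\psi$ by keeping each center independently with probability $1/2$. With probability $1/8$, $\psi$ contains $y$ and $z$ but not $x$, and then $F^x_{yz}\subset F_{yz}(\psi)$. By (\ref{E:crude}),
$$
\frac18\sum_x\sum_{\{y,z\}}|F^x_{yz}|\le\E\sum_{\{y,z\}\subset\psi}|F_{yz}(\psi)|\le\frac{\sigma n}4 .
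$$
The faces therefore contribute at most $K(\sigma n+2\sigma n)$. \eop

\paragraph{Blocks.}
From now on the assumptions of Lemma \ref{L:wp} are in force. We choose in turn a small $q\le1/4$, a large length $\ell$, and then $\theta_*$ and $N_0$. The letter $C$ denotes constants that depend {\em only on $d$, $c_0$ and $|M|$}, and may change from line to line.

Let $B(u,r)$ be the closed ball. If $u\in W$ and $r\le\diam W$, then
\begin{equation}\label{E:round}
W\cap B(u,r)\ \text{ contains a ball of radius }c_0r,
\end{equation}
because it contains $u+(r/\diam W)(W-u)$. We take $N_0$ so large that $\diam W\ge\ell$.

Choose a maximal subset of $W$ with mutual distances at least $\ell/2$. Its Dirichlet cells, with ties broken by a fixed order, partition $W$ into {\em blocks} of diameter at most $\ell$ and volume at most $\ell^d$. The {\em core} of the block generated by $o$ is $W\cap B(o,\ell/8)$. It has volume at least $\ell^d/C$, and it lies at distance at least $\ell/8$ from all other blocks.

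Two blocks are {\em adjacent} if their distance is at most $3\ell$. By comparing volumes of balls, each block is adjacent to at most $D=17^d$ blocks, itself included. For a set $S$ of blocks, $|S|$ is its cardinality, $S^+$ is the set of blocks adjacent to a block of $S$, and $S^{++}=(S^+)^+$. We also write $S$ for the union of its blocks.

A block is {\em occupied} if it contains a center. It is {\em good} if it is occupied and contains at most $3\ell^d$ centers. Fix $\ell\ge1$ so large that each block is good with $\Pi$-probability at least $1-q$, that $e^{-\ell^d}\le q$, and that each core has volume at least $|M|$. In particular there are at most $N$ blocks. Finally, split the energy into the nonnegative terms
$$
H_b=\sum_{x\in\varphi\cap b}\Big(\frac12\sum_{y\ne x}J(\tau_x,\tau_y)|F_{xy}|+\lambda g_{\tau_x}(|V_x|)\Big),\qquad H_S=\sum_{b\in S}H_b .
$$

\begin{lemma}\label{L:geom}
There is a constant $\kappa$, depending only on $\ell,d,c_0,K,\lambda$ and $A$, such that the following hold whenever $\varphi$ occupies all blocks of $S^+\setminus S$.
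\begin{enumerate}
\item The cells centered in $S$ lie within distance $\ell$ of $S$, and $H_b(\varphi)=H_b(\varphi\cap S^+)$ for $b\in S$.
\item If $\varphi$ occupies all blocks of $S^+$, then $H_S(\varphi)\le\kappa\,n(\varphi\cap S)$.
\item If $\zeta$ consists of new centers of type $\tau_E$ in the cores of distinct blocks of $S$, then $H(\varphi\cup\zeta)\le H(\varphi)+\kappa|S|$.
\end{enumerate}
\end{lemma}

\paragraph{Proof of Lemma \ref{L:geom}.}\

{\bf 1.} Put $\psi=\varphi\cap S^+$. A point $u\in W$ with $0<\dist(u,S)\le3\ell$ lies in a block of $S^+\setminus S$, hence within $\ell$ of a center of $\psi$. So for $x\in\psi\cap S$, the function $\dist(\cdot,S)$ takes no value in $(\ell,3\ell]$ on $V_x(\psi)$. This cell is connected and contains $x$, so it lies within $\ell$ of $S$.

Now let $u\in W$ be within $\ell$ of $S$, and let $y\in\varphi\setminus\psi$, so that $\dist(y,S)>3\ell$. The segment $[u,y]$ contains a point $w$ with $\dist(w,S)=2\ell$. Some $z\in\psi$ is within $\ell$ of $w$, and
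$$
|u-z|\le|u-w|+\ell<|u-w|+|w-y|=|u-y| .
$$
Thus $u$ has the same nearest centers in $\varphi$ and in $\psi$. The cells centered in $S$, and their faces, are therefore the same in both configurations.

{\bf 2.} If $x\in\varphi\cap S$, every point of $V_x$ lies in an occupied block, by item 1. Hence $V_x\subset B(x,\ell)$, which bounds its volume and its surface area.

{\bf 3.} For $y\in\zeta$, let $V'_y$ be its cell in the configuration $(\varphi\setminus S)\cup\zeta$. By item 1 these cells lie in $S^+$, so their total volume is at most $D\ell^d|S|$. All other centers of that configuration are at distance at least $\ell/8$ from $y$. So $V'_y\supset W\cap B(y,\ell/16)$, and by (\ref{E:round}) it contains a ball of radius $c_0\ell/16$. The total surface area of the $V'_y$ is thus at most $16dD\ell^{d-1}|S|/c_0$.

Both bounds pass to the smaller convex sets $V_y(\varphi\cup\zeta)$. The surface bound controls the cost of the new faces. Old faces can only shrink, which costs nothing because $J\ge0$. The new cells have no shape term. The old cells lose a total volume of at most $D\ell^d|S|$, at a cost of at most $2\lambda A$ per unit volume. \eop

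\bigskip

Let $O_S$ be the event that all blocks of $S^{++}\setminus S$ are good, and put
$$
\cD_S(f)=\int\!\!\int_{S\times M}\min(1,e^{-\theta\nabla_xH})(\nabla_xf)^2\,\nu(dx)\,d\pi .
$$

\begin{lemma}\label{L:loc}
If $\theta_*$ is small enough, the following holds for all $\theta\le\theta_*$, all $s\ge|S|\ge1$ and all $f$ with values in $[0,1]$. There is a function $f_S$ with values in $[0,1]$, depending only on the configuration outside $S$, such that
$$
\E_\pi\big[(f-f_S)^2;\,O_S\big]\le C^s\big(\cD_S(f)+q^s\big).
$$
\end{lemma}

\paragraph{Proof of Lemma \ref{L:loc}.}
Fix a configuration $\xi$ outside $S$ for which $O_S$ holds, and view $f$ as a function of the configuration $\psi$ in $S$. Let $S'$ be the complement of $S^+$. Then $(S')^+$ is disjoint from $S$, and $(S')^+\setminus S'\subset S^+\setminus S$. By Lemma \ref{L:geom} item 1, $H_{S'}(\xi\cup\psi)$ does not depend on $\psi$. The conditional law of $\psi$ is therefore $Z_\xi^{-1}e^{-U}\Pi_S$, where $\Pi_S$ is the Poisson law in $S$ and
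$$
U(\psi)=\theta H_{S^+}(\xi\cup\psi)\ge0 .
$$
In the rest of this proof, $\psi$ has law $\Pi_S$ under $\E$, and integrals in $x$ are over $S\times M$. Set
$$
p(\psi,x)=\min\big(e^{-U(\psi)},e^{-U(\psi\cup x)}\big),\qquad
I_\xi=\E\int p(\psi,x)\,(\nabla_xf(\psi))^2\,\nu(dx),
$$
so that $\E_\pi[I_\xi/Z_\xi;\,O_S]\le\cD_S(f)$.

Put $R=4s\ell^d$. Since $n(\psi)$ is Poisson with mean at most $s\ell^d$, we have $\Pi_S(n>R)\le e^{-2s\ell^d}$. By Lemma \ref{L:geom} item 2, applied to $S^+$, we can choose $\theta_*\le1/\kappa$, independently of $s$, such that
\begin{equation}\label{E:U}
U(\psi)\le\theta\kappa\,(R+s+1+3\ell^dDs)\le s
\end{equation}
whenever $\psi$ occupies all blocks of $S$ and $n(\psi)\le R+s+1$. Restricting to the event that all blocks of $S$ are good gives $Z_\xi\ge(2e)^{-s}$.

We now build the scaffold. For $1\le i\le|S|$, let $y_i$ be a center of type $\tau_E$, uniform in the core of the $i$th block of $S$. These centers are independent of each other and of $\psi$. Put $\zeta_j=\{y_1,\dots,y_j\}$ and $\zeta=\zeta_{|S|}$. Let $n_i(\psi)$ count the centers of type $\tau_E$ in the $i$th core. Its mean $\nu_i$ is at least $\max(1,\ell^d/C)$. For $\chi\ge0$ and $0\le j\le|S|$, the Mecke formula \cite[Chapter 4]{LP} gives
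\begin{equation}\label{E:mecke}
\E\big[\chi(\psi\cup\zeta_j);\,n(\psi)\le R\big]
=\E\Big[\chi(\psi)\prod_{i\le j}\frac{n_i(\psi)}{\nu_i};\,n(\psi)\le R+j\Big]\le C^s\,\E\chi(\psi).
\end{equation}
Indeed, the product is at most $\exp(\sum_in_i/\nu_i)\le\exp(C(R+s)/\ell^d)$, and $(R+s)/\ell^d\le5s$.

Let $\bar f(\psi)$ be the mean of $f(\psi\cup\zeta)$ over $\zeta$, and define $f_S(\xi)=\E\bar f(\psi)$. We bound $f-\bar f$ and $\bar f-f_S$ separately.

By Lemma \ref{L:geom} item 3, $U(\psi\cup\zeta_j)\le U(\psi)+s$ for all $j$. Hence $e^{-U(\psi)}\le e^sp(\psi\cup\zeta_{j-1},y_j)$. Moreover $y_j$ has density at most $1$ with respect to $\nu$. The Cauchy--Schwarz inequality and (\ref{E:mecke}) give
\begin{equation}\label{E:one}
\E\big[e^{-U}(f-\bar f)^2;\,n\le R\big]
\le s\sum_j\E\big[e^{-U(\psi)}\big(\nabla_{y_j}f(\psi\cup\zeta_{j-1})\big)^2;\,n(\psi)\le R\big]\le C^sI_\xi .
\end{equation}

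The Poincar\'e inequality for Poisson processes \cite[Theorem 18.7]{LP} states that $\Var\bar f\le\E\int(\nabla_x\bar f)^2\nu(dx)$. If $n(\psi)\le R$, then $p(\psi\cup\zeta,x)\ge e^{-s}$ by (\ref{E:U}). Jensen's inequality and (\ref{E:mecke}) yield
\begin{equation}\label{E:two}
\E(\bar f-f_S)^2\le\E\int\big(\nabla_xf(\psi\cup\zeta)\big)^2\nu(dx)\le C^sI_\xi+s\ell^de^{-2s\ell^d}.
\end{equation}

Since $e^{-U}\le1$, Equations (\ref{E:one}) and (\ref{E:two}) imply
$$
\E\big[e^{-U}(f-f_S)^2\big]\le C^sI_\xi+(1+2s\ell^d)e^{-2s\ell^d}\le C^sI_\xi+2q^s .
$$
It remains to divide by $Z_\xi$ and integrate over $\xi$. \eop

\paragraph{Proof of Lemma \ref{L:wp}.}\

{\bf 1. Auxiliary variables.}
Call $b$ {\em regular} if all blocks adjacent to it are good. By Lemma \ref{L:geom} item 2, a regular block has $H_b\le\kappa':=3\ell^d\kappa$. Decrease $\theta_*$ so that $e^{\theta_*\kappa'}\le1+q$. Consider the product law under which $\varphi$ has law $\Pi$ and the blocks carry independent Bernoulli variables $\eta_b$ of mean $q$. Put
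$$
w_b=\begin{cases}
1+\eta_b\,\big(e^{\theta(\kappa'-H_b)}-1\big)/q&\text{if $b$ is regular},\\
e^{\theta(\kappa'-H_b)}&\text{otherwise}.
\end{cases}
$$
Then $0<w_b\le2$, and the mean of $w_b$ over $\eta_b$ is $e^{\theta(\kappa'-H_b)}$. Let $\Prob$ have density proportional to $\prod_bw_b$ with respect to the product law. Under $\Prob$, the configuration $\varphi$ has law $\pi$.

{\bf 2. Factorization.}
A block is a {\em defect} if it is not good or if $\eta_b=1$. Under the product law, blocks are defects independently, each with probability at most $2q\le1/2$. Link two blocks when their distance in the adjacency graph is at most $4$. A {\em polymer} is a nonempty set $\Gamma$ of blocks that is connected by links, and its {\em support} is $\Gamma^{++}$. Two polymers are {\em compatible} if their supports are disjoint. The components of the set of defects form a compatible family $\cG$. The {\em pieces} of a compatible family $G$ are the supports of its polymers and the single blocks outside these supports.

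The event $\{\cG=G\}$ imposes one condition on each piece: the defects in $\Gamma^{++}$ are exactly $\Gamma$, and each remaining block is not a defect. On this event, $w_b=1$ unless $b\in\Gamma^+$ for some $\Gamma\in G$. By Lemma \ref{L:geom} item 1, applied to $\Gamma^+$, the product $\prod_{b\in\Gamma^+}w_b$ depends only on the variables in $\Gamma^{++}$.

Consequently, given $\cG=G$, the configurations in the pieces are independent. The law in each piece depends only on the corresponding polymer or block. Furthermore,
$$
\Prob(\cG=G)\propto\prod_{\Gamma\in G}z_\Gamma,\qquad 0<z_\Gamma\le(2q)^{|\Gamma|}\,2^{D|\Gamma|}\,2^{D^2|\Gamma|}.
$$
Here $z_\Gamma$ is computed under the product law. It is the integral of $\prod_{b\in\Gamma^+}w_b$ over the event that the defects in $\Gamma^{++}$ are exactly $\Gamma$, divided by the probability that $\Gamma^{++}$ has no defect. In particular $\Prob(\Gamma\in\cG)\le z_\Gamma$.

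The link graph has degree at most $D^4$. So a given block lies in the support of at most $D^2(eD^4)^j\le C^j$ polymers of size $j$. For small $q$ we obtain $z_\Gamma\le1$ and
\begin{equation}\label{E:sums}
\sum_{\Gamma'\text{ incompatible with }\Gamma}|\Gamma'|\,z_{\Gamma'}\le\frac{|\Gamma|}2,\qquad
\sum_{|\Gamma|>k}z_\Gamma\le N(Cq)^k .
\end{equation}

{\bf 3. Polymer dynamics.}
As in \cite{FFG,CGG}, consider the following chain on the finite set of compatible families. Each polymer present is removed at rate $1$. Each $\Gamma$ is proposed at rate $z_\Gamma$, and is added if it is compatible with all polymers present. The law of $\cG$ is reversible for this chain.

Run two copies with the same clocks, and measure their distance by $\sum_{\Gamma\in G\triangle G'}|\Gamma|$. Removals give a negative drift equal to the distance. A proposal can increase the distance only if it is incompatible with a polymer of $G\triangle G'$. By (\ref{E:sums}), proposals give a drift of at most half the distance. The semigroup therefore contracts Lipschitz constants by $e^{-t/2}$. Applied to a nonconstant eigenfunction, this shows that the spectral gap is at least $1/2$. Thus every function $\Phi$ satisfies
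\begin{equation}\label{E:gap}
\Var\Phi(\cG)\le2\sum_G\Prob(\cG=G)\sum_{\Gamma\in G}\big(\Phi(G)-\Phi(G\setminus\{\Gamma\})\big)^2 .
\end{equation}

{\bf 4. Decomposition of the variance.}
Expectations now refer to $\Prob$. Let $\mathcal S$ list all single blocks and the supports of all polymers of size at most $k$, with multiplicity. For $S\in\mathcal S$, take $f_S$ from Lemma \ref{L:loc} with $s=D^2k$, and put $e_S=\E[(f-f_S)^2;\,O_S]$. The event $O_S$ holds whenever $S$ is a piece of $\cG$. For $S=\Gamma^{++}$, it also holds whenever $\Gamma$ is compatible with all polymers of $\cG$.

The Efron--Stein inequality \cite[Theorem 3.1]{BLM} bounds the variance of a function $f$ of independent variables by $\sum_i\E(f-f_i)^2$, for any $f_i$ not depending on the $i$th variable. Apply it to the pieces, conditionally on $\cG$, with $f_i=0$ for polymers larger than $k$. This gives
$$
\E\Var(f\mid\cG)\le\sum_{S\in\mathcal S}e_S+\sum_{|\Gamma|>k}z_\Gamma .
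$$

Next put $\Phi(G)=\E[f\mid\cG=G]$. Let $\Gamma\in G$ with $|\Gamma|\le k$, and write $S=\Gamma^{++}$ and $G'=G\setminus\{\Gamma\}$. The configuration outside $S$ has the same law given $\cG=G$ as given $\cG=G'$. So $f_S$ has the same mean in both cases, and
$$
\big(\Phi(G)-\Phi(G')\big)^2\le2\E\big[(f-f_S)^2\mid\cG=G\big]+2\E\big[(f-f_S)^2\mid\cG=G'\big].
$$
Multiply by $\Prob(\cG=G)=z_\Gamma\Prob(\cG=G')\le\Prob(\cG=G')$ and sum over $G\ni\Gamma$. The result is at most $4e_S$. For $|\Gamma|>k$, the corresponding sum is at most $z_\Gamma$. Since $\Var f=\E\Var(f\mid\cG)+\Var\Phi(\cG)$, Equation (\ref{E:gap}) gives
$$
\Var_\pi(f)\le9\sum_{S\in\mathcal S}e_S+3\sum_{|\Gamma|>k}z_\Gamma .
$$
Each block belongs to at most $C^k$ members of $\mathcal S$. Hence $|\mathcal S|\le NC^k$ and $\sum_{S\in\mathcal S}\cD_S(f)\le C^k\cD_W(f)$. By Lemma \ref{L:loc} and (\ref{E:sums}),
\begin{equation}\label{E:almost}
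\Var_\pi(f)\le C^k\big(\cD_W(f)+Nq^k\big).
\end{equation}

{\bf 5. Return to the algorithm.}
Put $T=3N+k\log(1/q)$. If $N_0\ge\log(1/q)$, then $T\le4Nk$. When $n+1\le T$,
$$
\min(1,e^{-\theta\nabla_xH})\le T\min\Big(\frac1N,\frac{e^{-\theta\nabla_xH}}{n+1}\Big).
$$
The bound (\ref{E:tail}), which uses only $H\ge0$ and $H(\emptyset)=0$, gives $\pi(n+1>T)\le eq^k$. By (\ref{E:dir}),
$$
\cD_W(f)\le8Nk\,\cE(f)+eNq^k .
$$
Substituting into (\ref{E:almost}) proves the lemma. \eop

\paragraph{A linear lower bound from a warm start.}
Fix a block $b$. By (\ref{E:sums}), it is empty with $\pi$-probability at most $\sum_{\Gamma\ni b}z_\Gamma\le1/2$. The law of $\varphi\cap b$ has no other atom, so some event $B$ depending only on $\varphi\cap b$ has $\pi(B)=1/2$. The density of $\mu=\pi(\cdot\mid B)$ is at most $2$. By reversibility, a stationary step modifies $\varphi\cap b$ with probability at most $\ell^d/N$. Hence
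$$
\|\mu Q^t-\pi\|\ge\frac12-\frac{2t\ell^d}N ,
$$
and a number of iterations of order $N$ is necessary in item 2 of Proposition \ref{P:mix}.

\end{document}
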